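# Polynomial certificates for bang–bang control problems: sharp limits imposed by abnormal and nonunique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second order sufficient condition of Osmolovskii and Maurer (2005) admits abnormal multipliers and lets the multiplier depend on the critical direction. We determine how far its conclusion can be strengthened to a polynomial Hamilton–Jacobi certificate. We consider polynomial problems with fixed time, separated endpoint constraints, and a unique global minimizer lying inside a box of states. Under the sufficient condition, certificates of degree $r$ bound the optimal cost with error $O(r^{-1/2})$. The error is $O(r^{-1})$ if a normal multiplier exists, and $O(r^{-2})$ if, in addition, one multiplier serves for the whole critical cone. None of these exponents can be improved. The upper bounds hold for sum-of-squares certificates, and the lower bounds for all polynomial certificates.

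**Keywords:** bang–bang control, second order sufficient conditions, abnormal multiplier, Hamilton–Jacobi inequality, moment–SOS hierarchy.

## 1. Introduction

This paper concerns the strength of the quadratic sufficient conditions for bang–bang controls. Milyutin and Osmolovskii (1998) expressed these conditions by quadratic forms on a critical cone. Agrachev, Stefani and Zezza (2002) used the finite-dimensional problem induced by the switching times, and proved optimality with a field of extremals. Osmolovskii and Maurer (2005) showed that the two quadratic forms coincide. Their Theorem 4.6 requires no normality, and only the *maximum* of the forms over all multipliers has to be positive.

A field of extremals also gives a certificate of optimality, namely a solution of the Hamilton–Jacobi inequality. It is natural to try to add such a certificate to the conclusion of Theorem 4.6. We measure how far this is possible by the least error in the cost that a polynomial certificate of degree $r$ must leave. For the polynomial problems of Section 2, the exact worst-case orders under the sufficient condition are as follows.

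| | maximum over multipliers is positive | one multiplier is positive |
|---|---|---|
| normality not assumed | $r^{-1/2}$ | $r^{-1/2}$ |
| a normal multiplier exists | $r^{-1}$ | $r^{-2}$ |

Our main interest is in the slow orders $r^{-1/2}$ and $r^{-1}$, which are the price of the generality of Theorem 4.6. Their lower bounds follow from general criteria involving the critical variations that vanish at an intermediate time.

Polynomial certificates form the dual side of the semidefinite hierarchy of Lasserre, Henrion, Prieur and Trélat (2008), which rests on the duality of Vinter (1993). We impose one inequality for each vertex of the control set, as Claeys, Daafouz and Henrion (2016) do for the modes of a switched system. Korda, Henrion and Jones (2017) proved the rate $O(1/\log\log r)$ for approximating a value function with Lipschitz gradient. Schlosser, Tacchi and Lazarev (2024) obtained a logarithmic rate, and a power rate under further assumptions. These are upper bounds, and they do not involve the multipliers. Sharp rates are known for some static problems; see Henrion and Safey El Din (2026). There the loss comes from sum-of-squares representations, which play no part in our lower bounds. The link between Lipschitz certificates and calmness goes back to Clarke and Vinter (1983).

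Section 2 describes the problem, the quadratic conditions and the certificates. Section 3 states the results. The lower bounds are proved in Section 4, the examples are given in Section 5, and the upper bounds are proved in Section 6.

## 2. Bang–bang control problems with polynomial data

### 2.1. The main problem

On a fixed interval $\Delta=[t_0,t_1]$, minimize
$$\mathcal J(x,u)=J^0(x(t_0))+J^1(x(t_1))+\int_\Delta f_0(t,x,u)\,dt \tag{1}$$
subject to
$$\dot x=f(t,x,u),\qquad u(t)\in U, \tag{2}$$
$$F^i(x(t_i))\le0,\quad K^i(x(t_i))=0\quad(i=0,1),\qquad x(t)\in X. \tag{3}$$
All functions are polynomials, $f$ and $f_0$ are affine in $u$, $U$ is a convex polytope, and $X\subset\mathbb R^n$ is a compact box.

A *trajectory* is a pair satisfying (2). It is *admissible* if it also satisfies (3). Convergence of trajectories means uniform convergence of states and weak* convergence of controls. The cost is sequentially continuous, and every sequence with uniformly bounded states has a convergent subsequence.

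**ASSUMPTION (H).** The problem has a unique global minimizer $\hat{\mathcal T}=(\hat x,\hat u)$. We have $\hat x(t)\in\operatorname{int}X$ on $\Delta$, and $\hat u$ is piecewise constant and vertex-valued, with switching times $t_0<\hat\tau_1<\dots<\hat\tau_s<t_1$.

We write $\hat J$ for the optimal cost. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Multipliers

Put $H=\alpha_0f_0+\psi f$ and $l^i=\alpha_0J^i+\alpha^iF^i+\beta^iK^i$. Write $\alpha=(\alpha^0,\alpha^1)$ and $\beta=(\beta^0,\beta^1)$. A *multiplier* is a nonzero tuple $\lambda=(\alpha_0,\alpha,\beta,\psi)$ such that, along $\hat{\mathcal T}$,
$$\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha^iF^i=0,\quad\dot\psi=-H_x,\quad\psi(t_0)=-l^0_x,\quad\psi(t_1)=l^1_x,$$
and $\hat u(t)$ minimizes $H(t,\hat x(t),\psi(t),\cdot)$ over $U$. It is *normal* if $\alpha_0>0$ and *abnormal* otherwise. The set of multipliers with $\alpha_0+|\alpha|_1+|\beta|_1=1$ is denoted by $M_0$. We also put
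$$D^k(H)=-\frac d{dt}\Big[H(t,\hat x(t),\psi(t),\hat u(\hat\tau_k+0))-H(t,\hat x(t),\psi(t),\hat u(\hat\tau_k-0))\Big]_{t=\hat\tau_k}.$$
These numbers are nonnegative for every multiplier.

### 2.3. The induced problem and the quadratic conditions

Keep the successive values of $\hat u$, and vary the initial state and the switching times $\zeta=(x_0,\tau)$. The cost and the endpoint constraints become smooth functions $\mathcal F_0(\zeta)$, $\mathcal F(\zeta)\le0$, $\mathcal G(\zeta)=0$. For each multiplier, the function
$$L(\lambda,\zeta)=\alpha_0\mathcal F_0+\alpha\mathcal F+\beta\mathcal G$$
is stationary at the reference point $\hat\zeta$. With all derivatives taken at $\hat\zeta$, set
$$\Omega(\lambda,\bar\zeta)=\langle L_{\zeta\zeta}\bar\zeta,\bar\zeta\rangle,\qquad
\mathcal K=\{\bar\zeta:\ \mathcal F_0'\bar\zeta\le0,\ \mathcal F_j'\bar\zeta\le0\ \text{for active }j,\ \mathcal G'\bar\zeta=0\}.$$
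By stationarity, an inequality defining $\mathcal K$ holds with equality on $\mathcal K$ whenever its multiplier is positive.

**CONDITION $\mathcal B$.**

(a) For some $\lambda\in M_0$ and every $t\in\Delta$, the set of minimizers of $H$ over $U$ is the segment $[\hat u(t-0),\hat u(t+0)]$, understood as one vertex at $t_0$ and $t_1$.

(b) For some $\lambda\in M_0$, all $D^k(H)$ are positive.

(c) $\max_{\lambda\in M_0}\Omega(\lambda,\bar\zeta)>0$ for every $\bar\zeta\in\mathcal K\setminus\{0\}$.

A stronger form of (c) is
$$\text{there is }\lambda\in M_0\text{ with }\ \Omega(\lambda,\cdot)>0\ \text{ on }\mathcal K\setminus\{0\}. \tag{4}$$

We use the following consequence of Theorem 4.6 of Osmolovskii and Maurer (2005). It holds for $C^2$ data, without the constraint $x\in X$ and without assuming optimality.

**THEOREM 2.1.** *If an admissible bang–bang trajectory satisfies Condition $\mathcal B$, then no sequence of admissible trajectories with smaller cost converges to it.*

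### 2.4. Polynomial certificates

Let $Z=\Delta\times X$ and $E_i=\{x\in X:F^i(x)\le0,\ K^i(x)=0\}$.

**DEFINITION 2.1.** A *certificate of degree $r$* consists of a polynomial $P(t,x)$ of degree at most $r$ and a number $\gamma$ such that
$$\begin{aligned}
P_t+P_xf(\cdot,v)+f_0(\cdot,v)&\ge0&&\text{on }Z,\ \text{for each vertex }v\text{ of }U,\\
J^0+P(t_0,\cdot)-\gamma&\ge0&&\text{on }E_0,\\
J^1-P(t_1,\cdot)&\ge0&&\text{on }E_1.
\end{aligned}\tag{5}$$

Integration along $\hat{\mathcal T}$ gives $\gamma\le\hat J$. Let $e_r$ be the infimum of $\hat J-\gamma$ over certificates of degree $r$.

Describe each side $[a_j,b_j]$ of the relevant box by $g_j=(z_j-a_j)(b_j-z_j)\ge0$. A certificate is *SOS* if the left-hand sides of (5) have the form
$$\sigma_0+\sum_j\sigma_jg_j-\sum_j\sigma_j'F^i_j+\sum_jq_jK^i_j. \tag{6}$$
Here $\sigma_j,\sigma_j'$ are sums of squares of polynomials, $q_j$ are polynomials, and all terms have degree at most $r$. The last two sums occur only at the endpoints. The corresponding error $e_r^{\rm sos}\ge e_r$ is the error of a semidefinite program.

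## 3. Main results

### 3.1. What the sufficient condition guarantees

**THEOREM 3.1.** *Let (H) and Condition $\mathcal B$ hold. Then, as $r\to\infty$:*

*(i) $e_r^{\rm sos}=O(r^{-1/2})$.*

*(ii) If a normal multiplier exists, $e_r^{\rm sos}=O(r^{-1})$.*

*(iii) If a normal multiplier exists and (4) holds, $e_r^{\rm sos}=O(r^{-2})$.*

No constraint qualification or strict complementarity is assumed.

### 3.2. Obstructions

Fix an interior time $t_*$ that is not a switching time. A *left arc* is a trajectory on $[t_0,t_*]$ with values in $X$ and $x(t_0)\in E_0$. Its cost is $J^0+\int f_0\,dt$. A *right arc* is defined in the same way on $[t_*,t_1]$, using $E_1$ and $J^1$.

The *displacement* of an arc is $x(t_*)-\hat x(t_*)$. Its *increment* is its cost minus that of the corresponding arc of $\hat{\mathcal T}$. Let $c_0(y)$ and $c_1(y)$ be the infima of the increments of left and right arcs with displacement $y$.

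We call $\hat{\mathcal T}$ *$\kappa$-controllable at $t_*$* if $c_0(y),c_1(y)\le C|y|^\kappa$ for all small $y$. Let $\mathcal K_*$ consist of the elements of $\mathcal K$ whose first order state variation vanishes at $t_*$.

**THEOREM 3.2.** *Let (H) hold, and let the gradients of the equality and active inequality constraints be linearly independent at each endpoint.*

*(i) If $\hat{\mathcal T}$ is $\frac12$-controllable at $t_*$ and $\mathcal F_0'\bar\zeta<0$ for some $\bar\zeta\in\mathcal K_*$, then $e_r\ge c\,r^{-1/2}$.*

*(ii) If $\hat{\mathcal T}$ is $1$-controllable at $t_*$ and no normal multiplier satisfies $\Omega(\lambda,\cdot)\ge0$ on $\mathcal K_*$, then $e_r\ge c\,r^{-1}$.*

### 3.3. Sharpness

Both obstructions are compatible with Condition $\mathcal B$.

**THEOREM 3.3.** *There are problems satisfying (H) and Condition $\mathcal B$ in which both $e_r$ and $e_r^{\rm sos}$ have exact order*

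*(i) $r^{-1/2}$, and $M_0$ consists of one abnormal multiplier, so that (4) holds;*

*(ii) $r^{-1}$, all multipliers are normal, and all endpoint constraints are equalities;*

*(iii) $r^{-2}$, and $M_0$ consists of one normal multiplier.*

*Moreover, for each integer $k\ge2$ there is a problem satisfying (H), (a), (b) and the nonstrict version of (c), for which $e_r\ge c\,r^{-1/(2k)}$.*

Thus no positive exponent is guaranteed once (c) is weakened to the quadratic necessary condition.

## 4. Proof of the lower bounds

### 4.1. Rescaling a certificate

Take a certificate and put $\varepsilon=\hat J-\gamma$. Let $p(y)$ be $P(t_*,\hat x(t_*)+y)$ minus the cost of the right arc of $\hat{\mathcal T}$. Integrating (5) along left and right arcs gives
$$-c_0(y)-\varepsilon\le p(y)\le c_1(y). \tag{7}$$

**LEMMA 4.1.** *Let $0<\kappa\le2$. For a sequence $r\to\infty$, let $p_r$ be polynomials of degree at most $r$ with $|p_r(y)|\le C(r^{-\kappa}+|y|^\kappa)$ for $|y|_\infty\le\delta$. Then a subsequence of $W_r(y)=r^\kappa p_r(y/r)$ converges locally uniformly to a $C^\infty$ function.*

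*Proof.* Let $\ell\in\{r,r+1\}$ be odd, and put $S_r(\eta)=\sin(\ell\arcsin\eta)/(\ell\eta)$. This is a polynomial of degree $\ell-1$, bounded on $[-1,1]$ by $\min(1,1/(\ell|\eta|))$. Fix $R\ge\delta$ and set
$$\Pi_r(y)=\prod_jS_r\big(y_j/(rR)\big)^2.$$
On the cube $|y|_\infty\le\delta r$ we have $|W_r|\le C(1+|y|^2)$. Hence $W_r\Pi_r$ is bounded there, uniformly in $r$.

The degree of this product is at most $(2n+1)r$. By Bernstein's inequality, its derivatives of each fixed order are uniformly bounded on the cube of half the size. On $|y|_\infty\le R$, the functions $\Pi_r$ converge with all derivatives to the positive function $\prod_j\big(\sin(y_j/R)/(y_j/R)\big)^2$. So the derivatives of $W_r$ of each order are uniformly bounded there. Since $R$ is arbitrary, the Arzelà–Ascoli theorem and a diagonal argument finish the proof. ■

### 4.2. Proof of Theorem 3.2

Let $\kappa=\frac12$ in (i) and $\kappa=1$ in (ii). Since $e_r$ is nonincreasing, failure of the assertion gives a sequence of certificates with $r\to\infty$ and $\varepsilon=o(r^{-\kappa})$. By (7), controllability and Lemma 4.1, we may assume that $r^\kappa p_r(\cdot/r)\to W$ locally uniformly, where $W$ is smooth and $W(0)=0$.

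We first associate arcs with an element $\bar\zeta\in\mathcal K_*$. Let $\bar x_i$ be its state variation at $t_i$. Using the active constraints as local coordinates, choose smooth curves $x_i(\eta)\in E_i$, $\eta\ge0$, with
$$x_i(0)=\hat x(t_i),\qquad x_i'(0)=\bar x_i,\qquad F^i_j(x_i(\eta))=\eta\,(F^i_j)'\bar x_i\quad\text{for active }j. \tag{8}$$
Use the switching times $\hat\tau+\eta\bar\tau$. Integrate forward from $x_0(\eta)$ and backward from $x_1(\eta)$, in both cases up to $t_*$. Since $\bar\zeta\in\mathcal K_*$, the resulting arcs have displacements $\eta^2Y_i+o(\eta^2)$. Their increments are $a_i\eta+O(\eta^2)$, and $a_0+a_1=\mathcal F_0'\bar\zeta$ by the chain rule.

*(i)* Fix $\theta>0$ and take $\eta=(\theta/r)^{1/2}$. Passing to the limit in (7) gives
$$W(\theta Y_0)\ge-a_0\sqrt\theta,\qquad W(\theta Y_1)\le a_1\sqrt\theta .$$
The left-hand sides are $O(\theta)$ as $\theta\to0$, so $a_0,a_1\ge0$. This contradicts $\mathcal F_0'\bar\zeta<0$.

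*(ii)* Put $q=W'(0)$. Consider any family of arcs with displacement $\vartheta Y+o(\vartheta)$ and increment $\vartheta a+o(\vartheta)$ as $\vartheta\downarrow0$. Take $\vartheta=\theta/r$ in (7), let $r\to\infty$, and then let $\theta\downarrow0$. We obtain
$$a+qY\ge0\ \text{ for left arcs},\qquad a-qY\ge0\ \text{ for right arcs}. \tag{9}$$

Let $\psi$ solve the adjoint equation with $\alpha_0=1$ and $\psi(t_*)=q$. Apply a needle variation with value $v$ at time $t$, keeping the outer endpoint of the arc fixed. The expression in (9) is then $H(t,\hat x,\psi,v)-H(t,\hat x,\psi,\hat u)$, so the minimum condition holds.

Next vary only the outer endpoint, along a curve (8). This gives
$$(J^0_x+\psi(t_0))\bar x_0\ge0,\qquad (J^1_x-\psi(t_1))\bar x_1\ge0$$
for all $\bar x_i$ satisfying the linearized endpoint constraints. Farkas' lemma supplies $\alpha,\beta$ for which $\lambda=(1,\alpha,\beta,\psi)$ is a multiplier.

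Split its Lagrangian as $L=L_0+L_1$, where
$$L_0=l^0+\int_{t_0}^{t_*}f_0\,dt+qx(t_*),\qquad L_1=l^1+\int_{t_*}^{t_1}f_0\,dt-qx(t_*).$$
Regard $L_i$ as a function of $x(t_i)$ and the switching times of its own arc. It is stationary, by transversality and the minimum condition. Hence $\Omega(\lambda,\bar\zeta)=\Omega_0+\Omega_1$, where $\Omega_i$ is the second differential of $L_i$ in the corresponding direction.

Now let $\bar\zeta\in\mathcal K_*$. By (8) and criticality, $\alpha^iF^i+\beta^iK^i$ vanishes along $x_i(\eta)$. The increments of the associated arcs are therefore
$$\eta^2\big(\tfrac12\Omega_0-qY_0\big)+o(\eta^2),\qquad \eta^2\big(\tfrac12\Omega_1+qY_1\big)+o(\eta^2).$$
Applying (9) with $\vartheta=\eta^2$ gives $\Omega_0,\Omega_1\ge0$. Thus the normal multiplier $\lambda$ has a nonnegative form on $\mathcal K_*$, a contradiction. ■

## 5. Examples

We prove the lower bounds in Theorem 3.3. The matching upper bounds come from Theorem 3.1.

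In all examples $\Delta=[-3,3]$, $t_*=0$, and $X$ is any box containing the reference states in its interior. Each control component lies in $[0,1]$. The reference control has $\hat u_j=\mathbf 1_{t>\hat\tau_j}$, while the components named $v$ are zero. The reference state starts at the origin. For the state $z$ we write
$$a=z(-3),\qquad b=z(3)-\hat z(3).$$
Put $\xi_j=\int_\Delta(u_j-\hat u_j)\,dt$. Then
$$\int_\Delta(\hat\tau_j-t)(u_j-\hat u_j)\,dt\ge\tfrac12\xi_j^2, \tag{10}$$
with equality exactly for $u_j=\mathbf 1_{t>\hat\tau_j-\xi_j}$. Indeed, the difference of the two sides is the integral of the nonnegative function $(\hat\tau_j-\xi_j-t)(u_j-\mathbf 1_{t>\hat\tau_j-\xi_j})$. In the induced problem, $\xi=\hat\tau-\tau$.

### 5.1. One abnormal multiplier

Let $z\in\mathbb R^3$, $w\in\mathbb R$ and $\hat\tau=(-2,-1,1)$. Minimize $-a_1+2a_2+2b_3$ subject to
$$\dot z=u,\qquad\dot w=\sum_{j=1}^3(\hat\tau_j-t)u_j+v,$$
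$$a_2\ge0,\quad b_3\ge0,\quad w(-3)=q_0(a),\quad w(3)=\hat w(3)-q_1(b),$$
where $q_0=a_3^2-a_2^2$ and $q_1=b_1^2+b_2^2-b_3^2$.

*Optimality.* By (10), admissible trajectories satisfy
$$Q:=q_0(a)+q_1(b)+\tfrac12|b-a|^2\le0.$$
The form $Q_+=Q+a_2^2+b_3^2$ is positive definite in $(a,b)$, and $Q_+\ge b_1^2+\frac12(b_1-a_1)^2\ge a_1^2/3$. Consequently,
$$a_2\ge0,\quad b_3\ge0,\quad 2(a_2+b_3)\le a_1\quad\Longrightarrow\quad Q\ge Q_+-\tfrac14a_1^2\ge\tfrac14Q_+. \tag{11}$$
An admissible trajectory with nonpositive cost thus has $a=b=0$. Then (10) forces $u=\hat u$ and $v=0$. This proves (H).

*Condition $\mathcal B$.* The costate is constant, and the switching function of $u_j$ is $\psi_w(\hat\tau_j-t)+\psi_{z_j}$. Hence $\psi_z=0$ and $\psi_w\ge0$. Transversality in $a_1,a_2,b_3$ gives $\alpha_0=0$ and $\alpha=0$. Up to scaling there is exactly one multiplier, with $\psi_w=1$. It satisfies (a), and $D^k(H)=1$. Its Lagrangian is $Q(a,a+\xi)$. Critical variations have $\bar w(-3)=0$, so (11) gives (4).

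*The lower bound.* The variation $\bar a=(1,0,0)=-\bar\xi$ belongs to $\mathcal K_*$ and has cost derivative $-1$. To check controllability, take a small displacement $y=(y_1,y_2,y_3,y_w)$ and put $\eta=2|y|^{1/2}$.

On the left, choose $a=(0,\eta,y_3)$, $\xi_1=y_1$ and $\xi_2=y_2-\eta$. With $v=0$ the displacement of $w$ is $-2|y|+o(|y|)$. A small $v\ge0$ raises it to $y_w$.

On the right, choose $\xi_3=\eta-y_3$, so that $b=(y_1,y_2,\eta)$. The terminal equality requires $\int v\,dt=2|y|-y_w+o(|y|)$, which is nonnegative.

Both increments equal $4|y|^{1/2}$. Theorem 3.2(i) gives $e_r\ge c\,r^{-1/2}$.

### 5.2. Normal but nonunique multipliers

This example uses rotating indefinite forms, a device familiar from nonlinear programming; see Anitescu (2000). Let $z,w\in\mathbb R^2$, $\hat\tau=(-2,-1)$ and $q(a)=(a_1^2-a_2^2,\,2a_1a_2)$. Minimize
$$-|a|^2+|b|^2+\int_\Delta\sum_{j=1}^2\big((\hat\tau_j-t)u_j+v_j^++v_j^-\big)\,dt$$
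subject to
$$\dot z=u,\qquad\dot w=v^+-v^-,\qquad w(-3)=q(a),\qquad w(3)=0.$$

*Optimality.* Since $|q(a)|_1\ge|a|^2$, inequality (10) gives
$$\mathcal J-\hat J\ge-|a|^2+|b|^2+\tfrac12|b-a|^2+|q(a)|_1\ge|b|^2+\tfrac12|b-a|^2 .$$
If $\mathcal J=\hat J$, then $a=b=0$, $u=\hat u$ and $v^\pm=0$. This proves (H).

*Condition $\mathcal B$.* The costate is constant, and the minimum condition gives $\psi_z=0$ and $|\psi_w|_\infty\le\alpha_0$. Hence every multiplier is normal. With $\alpha_0=1$, the multipliers are parametrized by $\psi_w\in[-1,1]^2$, and $\psi_w=0$ satisfies (a) and (b). The critical cone is $\{\bar w(-3)=0\}$, and
$$\Omega=-2|\bar a|^2+2|\bar a+\bar\xi|^2+|\bar\xi|^2+2\psi_wq(\bar a).$$
Its maximum over $\psi_w$ is at least $2|\bar a+\bar\xi|^2+|\bar\xi|^2$. This proves (c).

*The lower bound.* The cone $\mathcal K_*$ is given by $\bar\xi=-\bar a$, and there $\Omega=-|\bar a|^2+2\psi_wq(\bar a)$. This form has negative trace for every $\psi_w$. Taking $a=0$, $\xi=y_z$ on the left and $u=\hat u$ on the right, and steering $w$ by $v^\pm$, we get
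$$c_0(y)\le\tfrac12|y_z|^2+|y_w|_1,\qquad c_1(y)\le|y_z|^2+|y_w|_1.$$
Theorem 3.2(ii) gives $e_r\ge c/r$.

**REMARK 5.1.** Suppose that an arbitrary function $P$ satisfies the endpoint inequalities with $\gamma=\hat J$, and that $P+\int f_0\,dt$ is nondecreasing along trajectories in $X$. Then (7) holds with $\varepsilon=0$, and $p(0)=0$. For small displacements $\omega$ of $w$ alone, arcs with $\xi=-a$ give $p\ge\sqrt{2\omega}$ ($\omega>0$) in Section 5.1, and $p\ge|\omega|/2$ in Section 5.2. So the first example has no exact certificate with Hölder exponent above $\frac12$, and the second has no differentiable one.

### 5.3. One normal multiplier

Let $z\in\mathbb R$, $\dot z=u_1+u_2$ and $\hat\tau=(-1,1)$. Minimize
$$-\tfrac16(a^2+b^2)+\int_\Delta\sum_{j=1}^2(\hat\tau_j-t)u_j\,dt\qquad\text{subject to } a\ge0,\ b\le0.$$
Here $a^2+b^2\le(b-a)^2=(\xi_1+\xi_2)^2\le2|\xi|^2$. Therefore
$$\mathcal J-\hat J\ge\tfrac12|\xi|^2-\tfrac16(a^2+b^2)\ge\tfrac16|\xi|^2,$$
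and (H) follows. The only normalized multiplier has $\alpha_0=1$, $\alpha=0$, $\psi=0$. It satisfies (a) and (b), and the same inequalities give (4).

The choices $a=0$ and $b=0$ give $c_0(y),c_1(y)\le y^2/2$. The choice $a=3y/2$ gives $c_0(y)\le-y^2/4$ for $y>0$. The choice $b=3y/2$ gives $c_1(y)\le-y^2/4$ for $y<0$.

If $\liminf r^2e_r=0$, then (7) and Lemma 4.1 yield a smooth $W$ with
$$|W|\le y^2/2,\qquad W\ge y^2/4\ \ (y>0),\qquad W\le-y^2/4\ \ (y<0).$$
No value of $W''(0)$ is compatible with these inequalities. Hence $e_r\ge c\,r^{-2}$.

### 5.4. A semidefinite quadratic form

In the problem of Section 5.1, add the constraints $a_3=b_1=b_2=0$ and take
$$q_0=a_1^{2k}-a_2^{2k}-\tfrac12(a_1^2+a_2^2),\qquad q_1=-b_3^{2k}-\tfrac12b_3^2 .$$
Admissibility now implies $a_1^{2k}\le a_2^{2k}+b_3^{2k}$. Nonpositive cost implies $a_2^{2k}+b_3^{2k}\le(a_1/2)^{2k}$. So (H) follows as before. The multiplier with $\psi_w=1$ satisfies (a) and (b), and its form vanishes on $\mathcal K$.

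Put $\kappa=1/(2k)$ and consider displacements $\omega$ of $w$ alone. On the left use $a_1=-\xi_1=\omega^\kappa$ if $\omega>0$, and $a_2=-\xi_2=|\omega|^\kappa$ if $\omega<0$. On the right use $\xi_3=\omega^\kappa$ if $\omega>0$, and the control $v$ if $\omega<0$. This gives $c_0,c_1\le2|\omega|^\kappa$, and $c_0\le-\omega^\kappa$ for $\omega>0$.

If $\liminf r^\kappa e_r=0$, Lemma 4.1 in one variable yields a smooth $W$ with $W(0)=0$ and $W(\omega)\ge\omega^\kappa$ for $\omega>0$. This is impossible. ■

## 6. Proof of the upper bounds

We remove the constraints by penalties, construct nonsmooth certificates from value functions, and then smooth them.

Let $\Delta_\delta$, $X_\delta$, $Z_\delta$ be the boxes enlarged by $\delta$ in every coordinate direction. In Sections 6.1 and 6.2 all data are multiplied by a smooth compactly supported function of $x$ that equals one on $X_1$. They are then bounded with all derivatives for $t\in\Delta_1$.

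### 6.1. Penalization

Put $\nu^i=|(F^i)_+|_1+|K^i|_1$ and $\nu=\nu^0(x(t_0))+\nu^1(x(t_1))$.

Adding a multiplier to one that satisfies (a) or (b) preserves that property. Indeed, the sets of minimizers of $H$ intersect in the segment in (a), and the numbers $D^k(H)$ add.

**LEMMA 6.1.** *Under (H) and Condition $\mathcal B$, for every sufficiently small $\delta>0$ there is $C$ such that all trajectories with values in $X_{3\sqrt\delta}$ satisfy $\mathcal J+C\sqrt\nu\ge\hat J$. If a normal multiplier exists, $\sqrt\nu$ can be replaced by $\nu$.*

*Proof.* Otherwise there are violating trajectories with $\delta\to0$ and $C\to\infty$. They have $\nu\to0$ and $\mathcal J<\hat J$, so by (H) a subsequence converges to $\hat{\mathcal T}$. It therefore suffices to prove the inequalities, with a fixed $C$, eventually along sequences converging to $\hat{\mathcal T}$.

Add a constant state $e$, with reference value zero, and consider the problem
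$$\mathcal J+e\to\min,\qquad e\ge0,\quad F^i_j\le\eta e^2,\quad\pm K^i_j\le\eta e^2 .$$
Each $\lambda\in M_0$ gives a multiplier of this problem: split $\beta$ into positive and negative parts, and assign $\alpha_0$ to the constraint $e\ge0$. Properties (a) and (b) are unchanged. A critical variation has $\bar\zeta\in\mathcal K$ and $0\le\bar e\le C|\bar\zeta|$. The new quadratic form is at least $\Omega(\lambda,\bar\zeta)-2\eta\bar e^2$.

By compactness, $\max_{M_0}\Omega\ge c|\bar\zeta|^2$ on $\mathcal K$. So Condition $\mathcal B$ holds for small $\eta>0$. Theorem 2.1 with $e=\sqrt{\nu/\eta}$ proves the first inequality.

Suppose now that a normal multiplier exists. By compactness, finitely many multipliers suffice for (a)–(c). Adding a small multiple of a normal one makes them all normal. Choose $\Lambda$ with $\Lambda\alpha_0>|\alpha|_1+|\beta|_1$ for each of them, and consider
$$\mathcal J+\Lambda e\to\min,\qquad e\ge0,\quad F^i_j\le e,\quad\pm K^i_j\le e.$$
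These multipliers extend to this problem, with a positive multiplier for $e\ge0$. Critical variations therefore have $\bar e=0$ and $\bar\zeta\in\mathcal K$, and the quadratic forms are unchanged. Apply Theorem 2.1 with $e=\nu$. ■

Under the assumptions of Theorem 3.1(iii), adding small multiples of other multipliers to the one in (4) gives a single multiplier that is normal and satisfies (a), (b) and (4). Scale it so that $\alpha_0=1$. Following Rockafellar (1974), put
$$\Phi^i_\rho(x,w)=J^i+\alpha^i(F^i+w)+\beta^iK^i+\rho|F^i+w|^2+\rho|K^i|^2,\qquad l^i_\rho(x)=\min_{w\ge0}\Phi^i_\rho(x,w).$$
The scalar function $\eta\mapsto\min_{w\ge0}[\alpha^i_j(\eta+w)+\rho(\eta+w)^2]$ vanishes at zero and has a nonnegative Lipschitz derivative. Hence $l^i_\rho$ is of class $C^{1,1}$, and
$$l^i_\rho=J^i+A^iF^i+B^iK^i\quad\text{with Lipschitz row vectors }A^i\ge0,\ B^i. \tag{12}$$

Smoothing will require a margin in time. Given a trajectory on $\Delta_\delta$, start from $x(t_0-\delta)$ and integrate forward to $t_0$ with the constant control $\hat u(t_0+0)$. Likewise, start from $x(t_1+\delta)$ and integrate backward to $t_1$ with $\hat u(t_1-0)$. Let $\tilde x_i$ be the point reached at $t_i$. Let $I_i$ be the integral of $f_0$ along that auxiliary arc, taken in increasing time. Define
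$$\mathcal A_{\rho,\delta}(x,u)=\sum_{i=0}^1\big(l^i_\rho(\tilde x_i)-I_i\big)+\int_{\Delta_\delta}f_0\,dt. \tag{13}$$
This is a Bolza functional with $C^{1,1}$ endpoint terms. Its value does not change if $\delta$ is increased and the trajectory is prolonged by the two constant controls.

**LEMMA 6.2.** *Under the assumptions of Theorem 3.1(iii), if $\delta$ is sufficiently small and $\rho=1/\delta$, then $\mathcal A_{\rho,2\delta}\ge\hat J$ for all trajectories on $\Delta_{2\delta}$ with values in $X_{3\sqrt\delta}$.*

*Proof.* First consider the problem on $\Delta$ with cost $\sum_i\Phi^i_\rho(x(t_i),w^i)+\int f_0\,dt$. Here $w=(w^0,w^1)$ is a constant state, and $w\ge0$ is the only endpoint constraint. The reference value is $\hat w=-\mathcal F(\hat\zeta)$.

Our multiplier extends to this problem, with $\alpha$ assigned to $w\ge0$. The critical cone is given by $\bar w_j\ge0$ for active $j$ and $\alpha\bar w=0$. The quadratic form is
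$$\Omega(\lambda,\bar\zeta)+2\rho\big(|\mathcal F'\bar\zeta+\bar w|^2+|\mathcal G'\bar\zeta|^2\big).$$
If the bracket vanishes at a nonzero critical element, stationarity gives $\mathcal F_0'\bar\zeta=0$. Then $\bar\zeta\in\mathcal K\setminus\{0\}$ and $\Omega>0$. By compactness, the form is positive on the whole cone, except at zero, for some $\rho=\rho_0$.

Extend this problem to $\Delta_{\delta_0}$ as in (13), with $\Phi^i_{\rho_0}$ in place of $l^i_\rho$. Prolong $\hat{\mathcal T}$ by the constant controls and $\psi$ by the adjoint equation. Transversality is preserved, since $\frac d{dt}(\psi\bar x)=-(f_0)_x\bar x$ for variations along the added arcs. The induced problem changes only by a diffeomorphism of the initial state. Property (a) persists for small $\delta_0$, because the minimizing vertices at $t_0$ and $t_1$ are unique. So the extended problem satisfies Condition $\mathcal B$.

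Suppose the lemma fails along a sequence $\delta\to0$. Choose $w$ attaining the minima in $l^i_\rho(\tilde x_i)$. Since $\rho\to\infty$, we have $F^i(\tilde x_i)+w^i\to0$ and $K^i(\tilde x_i)\to0$. Any limit trajectory on $\Delta$ is therefore admissible and has cost at most $\hat J$. By (H) it equals $\hat{\mathcal T}$, and $w\to\hat w$.

Prolong these trajectories to $\Delta_{\delta_0}$ by the constant controls. Once $\rho\ge\rho_0$, their costs in the extended problem are less than $\hat J$. This contradicts Theorem 2.1. ■

### 6.2. Nonsmooth certificates

We look for Lipschitz functions $V$ and $m\ge0$ of $z=(t,x)$, and bounded measurable row vectors $A^i\ge0$, $B^i$ depending on $x$. They should be supported in fixed boxes and satisfy
$$\begin{aligned}
V_t+V_xf(\cdot,v)+f_0(\cdot,v)&\ge m&&\text{a.e. on }Z_\delta,\text{ for each vertex }v,\\
J^0+A^0F^0+B^0K^0+V(t_0,\cdot)-\gamma&\ge m(t_0,\cdot)&&\text{on }X_\delta,\\
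J^1+A^1F^1+B^1K^1-V(t_1,\cdot)&\ge m(t_1,\cdot)&&\text{on }X_\delta.
\end{aligned}\tag{14}$$

**PROPOSITION 6.1.** *Let (H) and Condition $\mathcal B$ hold, and fix a sufficiently small $\delta$.*

*(I) For every large $\Lambda$, system (14) has a solution with $m=0$, with $|V|,|\nabla V|,|A^i|,|B^i|\le C\Lambda$, and with $\gamma=\hat J-C/\Lambda$. If a normal multiplier exists, one can take $\gamma=\hat J$.*

*(II) Under the assumptions of Theorem 3.1(iii), it has a solution with $\gamma=\hat J$, Lipschitz $A^i,B^i$, and the following property. For $S\in\{V,m\}$ and $z\in Z_\delta$ there is a covector $p$, with $|p|\le C$, such that*
$$|S(z+y)-S(z)-py|\le C|y|\big(\sqrt{m(z)}+|y|\big)\quad\text{for all }y. \tag{15}$$

*Proof.* Choose a smooth $\pi\ge0$ that equals zero on $X_{\sqrt\delta}$ and one outside $X_{2\sqrt\delta}$. Velocities are bounded, so a trajectory not contained in $X_{3\sqrt\delta}$ has $\int\pi\,dt\ge c$. Costs are bounded as well. Thus, after adding $\Lambda\pi$ to the running cost with $\Lambda$ large, all such trajectories cost more than $\hat J$.

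*(I)* Since $C\sqrt\nu\le\Lambda\nu+C^2/(4\Lambda)$, Lemma 6.1 gives
$$\mathcal J+\Lambda\nu+\Lambda\int_\Delta\pi\,dt\ge\gamma$$
for all trajectories, with the stated $\gamma$. For $t\le t_1$, let $V$ be the value function with running cost $f_0+\Lambda\pi$ and terminal cost $J^1+\Lambda\nu^1$. Its supremum and Lipschitz constant are $O(\Lambda)$. For $t>t_1$, put $V=V(t_1,x)+C\Lambda(t-t_1)$ with $C$ large.

Dynamic programming gives (14), with $A^i_j=\Lambda\mathbf 1_{F^i_j>0}$ and $B^i_j=\Lambda\operatorname{sign}K^i_j$. Multiply these functions by cutoffs equal to one near $Z_\delta$ or $X_\delta$.

*(II)* By Lemma 6.2, the functional $\mathcal A_{\rho,2\delta}+\Lambda\int\pi\,dt$ is at least $\hat J$ on all trajectories, for a fixed large $\Lambda$. Let $V^-(t,x)$ and $V^+(t,x)$ be its optimal costs before and after $(t,x)$, including the respective endpoint terms. Then
$$m_0:=V^-+V^+-\hat J\ge0 .$$
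Arcs of duration $2\delta$ issuing from $X_\delta$ stay where $\pi=0$. Using the constant controls, we obtain $V^-(t_0,\cdot)\le l^0_\rho$ and $V^+(t_1,\cdot)\le l^1_\rho$ on $X_\delta$.

Let $\theta(t)$ increase linearly from $0$ to $1$ on $\Delta_{2\delta}$, and put
$$V=\theta V^++(1-\theta)(\hat J-V^-),\qquad m=\theta(t_0)\,m_0.$$
Both $V^+$ and $\hat J-V^-$ satisfy the first inequality of (14) with right-hand side zero. Hence $V$ satisfies it with right-hand side $\dot\theta m_0\ge m$. The endpoint inequalities follow from (12) and $\theta(t_0)=1-\theta(t_1)$.

It remains to prove (15). We use the squeezing of semiconcave and semiconvex functions, as in weak KAM theory; see Bernard (2007). After rescaling the time interval to $[0,1]$, each of $V^\pm$ is an infimum of functions of $(t,x)$ with uniformly bounded $C^{1,1}$ norms. So both are Lipschitz and semiconcave; compare Cannarsa and Sinestrari (2004).

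Fix $z\in Z_\delta$ and supergradients $p^\pm$ of $V^\pm$ at $z$. For $|y|\le\delta$, the functions
$$R^\pm(y)=V^\pm(z+y)-V^\pm(z)-p^\pm y-C|y|^2$$
are concave and nonpositive, and they vanish at zero. Put $\varrho=c\sqrt{m_0(z)}$, with $c$ so small that $\varrho\le\delta$ for all $z$. From
$$0\le m_0(z+y)\le m_0(z)+(p^++p^-)y+2C|y|^2$$
we get $|p^++p^-|\le C\varrho$. Using $m_0(z+y)\ge0$ again,
$$0\ge R^\pm(y)\ge R^+(y)+R^-(y)\ge-C(\varrho^2+|y|^2).$$
For $|y|\ge\varrho$ this gives $|R^\pm(y)|\le C|y|^2$. For $|y|<\varrho$, concavity along the ray through $y$ gives $|R^\pm(y)|\le C\varrho|y|$.

Thus $V^\pm$, and hence $m$ and $V$, satisfy (15) for $|y|\le\delta$. Multiply $V$ and $m$ by a cutoff that equals one on $Z_{3\delta/2}$ and is supported in $Z_{2\delta}$. Cut off $A^i,B^i$ similarly. For $|y|\ge\delta/2$, estimate (15) follows from boundedness. ■

### 6.3. Smoothing by squares

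Fix a real even Schwartz function $\chi$ on $\mathbb R$ with compactly supported Fourier transform and $\int\chi^2=1$. On $\mathbb R^d$ put
$$\varphi(y)=\prod_j\chi(y_j)^2,\qquad\varphi_h=h^{-d}\varphi(\cdot/h),\qquad g^h=\varphi_h*g.$$
Below, functions may depend on $h\downarrow0$, but constants do not. The symbol $O(h^\infty)$ means $O(h^N)$ for every $N$. A function is *band-limited* if its distributional Fourier transform is supported in a ball of radius $C/h$ about zero.

If a band-limited function is bounded by $Ch^{-C}$, Bernstein's inequality bounds its $k$th directional derivatives by $Ch^{-C}(C/h)^k$. Hence a Taylor polynomial of degree $O(1/h)$ approximates the function and its gradient within $O(h^\infty)$ on any fixed box.

Call a function *almost SOS* on a box if it differs there by $O(h^\infty)$ from a sum of squares of degree $O(1/h)$. The next lemma adapts the kernel inversion of Fang and Fawzi (2021). For squared kernels on boxes, see Gribling, de Klerk and Vera (2026).

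**LEMMA 6.3.** *Let $Y\subset\operatorname{int}Y'$ be boxes.*

*(i) If $0\le g\le Ch^{-C}$ and $g$ is supported in a fixed box, then $g^h$ is almost SOS on $Y$.*

*(ii) Let $G$ be band-limited, with $|G(z)|\le Ch^{-C}(1+|z|)^C$. Suppose that*
$$G(z)\ge h^2,\qquad G(z')\le C\,G(z)\big(1+|z'-z|/h\big)^2\qquad(z,z'\in Y').$$
*Then $G$ is almost SOS on $Y$.*

*Proof.* (i) In the convolution integral, replace each $\chi(\cdot/h)$ by its Taylor polynomial. The result is an integral of squares with nonnegative weight. It has a positive semidefinite Gram matrix, so it is a sum of squares.

(ii) Choose a real even $\Theta\in C_c^\infty$ such that $\Theta(h\xi)=1$ near the spectrum of $G$. For small $\vartheta>0$, define a kernel $\mu$ by
$$\hat\mu(\xi)=\Theta(\xi)\big(1/\hat\varphi(\vartheta\xi)-1\big),$$
where the Fourier transform is normalized by $\hat\varphi(0)=1$. Then $\mu\to0$ in the Schwartz space as $\vartheta\to0$. With $\mu_h=h^{-d}\mu(\cdot/h)$ and $\tilde G=G+\mu_h*G$, we have $G=\tilde G^{\vartheta h}$.

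Take a box $Y''$ strictly between $Y$ and $Y'$. For $z\in Y''$,
$$|\mu_h*G(z)|\le C\,G(z)\int|\mu(y)|(1+|y|)^2\,dy+O(h^\infty).$$
Fix $\vartheta$ so that the first term is at most $G(z)/2$. Then $\tilde G\ge0$ on $Y''$ for small $h$. On $Y$ we have $G=(\mathbf 1_{Y''}\tilde G)^{\vartheta h}+O(h^\infty)$, and (i) applies. ■

### 6.4. Proof of Theorem 3.1

We return to the polynomial data, which agree with the cut-off data on $Z_\delta$. Take a solution of (14) from Proposition 6.1, with $1\le\Lambda\le1/h$ in case (I). Put
$$\mathcal E=\Lambda h\quad\text{in case (I)},\qquad\mathcal E=h\sqrt m+h^2\quad\text{in case (II)}.$$

*Smoothing errors.* Let $\mathbf f=(1,f(\cdot,v))$. On $Z_{\delta/2}$ or $X_{\delta/2}$, each of the following is $O(\mathcal E)$:
$$\mathbf f\cdot\nabla V^h-(\mathbf f\cdot\nabla V)^h,\qquad (A^i)^hF^i-(A^iF^i)^h,\qquad (B^i)^hK^i-(B^iK^i)^h,\qquad S^h-S. \tag{16}$$
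Here $S$ is any of $V$, $m$, $V(t_i,\cdot)$, $m(t_i,\cdot)$, $f_0(\cdot,v)$, $J^i$. At the endpoints, $m$ in $\mathcal E$ is evaluated at $t_i$.

The first expression equals
$$\int\varphi_h(y)\big(\mathbf f(z)-\mathbf f(z+y)\big)\cdot\nabla V(z+y)\,dy .$$
In case (I) this is $O(\Lambda h)$, and the other bounds follow in the same way.

In case (II), subtract $V(z)+py$ from $V(z+y)$. The subtracted part contributes $O(h^2)$, because $\varphi$ is even. Integrate the remainder by parts. The divergence of $\varphi_h(y)(\mathbf f(z)-\mathbf f(z+y))$ is bounded by $C_Nh^{-n-1}(1+|y|/h)^{-N}$ for every $N$, so (15) gives $O(\mathcal E)$. The second and third expressions in (16) are $O(h^2)$, by evenness and the Lipschitz property of $A^i,B^i$. The last bound follows from evenness, together with (15) or the smoothness of the data.

*Almost SOS representations.* Let $\epsilon=C_1\Lambda h$ in case (I) and $\epsilon=C_1h^2$ in case (II), with $C_1$ large. Fix one inequality of (14). Let $g\ge0$ be its left-hand side minus its right-hand side, extended by zero outside $Z_\delta$ or $X_\delta$. Let $\mathcal N$ be its left-hand side with $V,A^i,B^i$ replaced by $V^h,(A^i)^h,(B^i)^h$.

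The function $G=\mathcal N+\epsilon-g^h$ is band-limited and has the growth required in Lemma 6.3(ii). By (16), on $Z_{\delta/2}$ or $X_{\delta/2}$,
$$|G-(\epsilon+m)|\le C\mathcal E\le\tfrac12(\epsilon+m).$$
In case (II), adding (15) for $y$ and $-y$ and using $m\ge0$ gives $m(z+y)\le C(m(z)+|y|^2)$. Thus Lemma 6.3(ii) applies to $G$ in both cases. By Lemma 6.3(i), $g^h$ and the components of $(A^i)^h$ are almost SOS as well.

*Exact representations.* Replace $V^h$ by a Taylor polynomial $P$ of degree $O(1/h)$, and do the same with $(B^i)^h$. Each left-hand side of (5), increased by $\epsilon$, now equals an expression (6) plus a polynomial remainder $R$. All degrees are $O(1/h)$, and $R=O(h^\infty)$ on the box.

Rescale the box to $[-1,1]^d$, and expand $R=\sum r_\iota T_\iota$ in products of Chebyshev polynomials. There are $O(h^{-d})$ coefficients, each bounded by $2^d\sup|R|$. Hence $\sum|r_\iota|\le\epsilon$ for small $h$. We use the standard identities
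$$1\pm T_\iota=\tfrac12(1\pm T_\iota)^2+\tfrac12(1-T_\iota^2),\qquad
1-T_\iota^2=\sum_j\big(1-T_{\iota_j}(z_j)^2\big)\prod_{k<j}T_{\iota_k}(z_k)^2.$$
Each $1-T_{\iota_j}(z_j)^2$ is $(1-z_j^2)$ times a square. So $\epsilon+R$ has the form (6), with degree $O(1/h)$.

It follows that $P+2\epsilon(t-t_1-1)$, together with the bound $\gamma-2\epsilon(t_1-t_0+2)$, is an SOS certificate of degree at most $C/h$. With $h=C/r$ we obtain
$$e_r^{\rm sos}\le\hat J-\gamma+C\epsilon .$$
Case (I) with $\Lambda=\sqrt r$ proves (i). Case (I) with $\gamma=\hat J$ and a fixed $\Lambda$ proves (ii). Case (II) proves (iii). ■
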